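\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\numberwithin{equation}{section}

\title{How many couplings does an exponential Hopfield memory need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential Hopfield model is a sum of Hebbian $p$-spin interactions of all orders. We determine how many of these interactions are needed to store $e^{\alpha N}$ random binary patterns with extensive basins, and we show that no other learning rule lowers the exponent of this number. We require one parallel update to recall a pattern from every configuration that has overlap at least $r<1$ with it and overlaps at most $r'<r$, in modulus, with the others. We consider loads at which a typical corrupted pattern is such a configuration. For interactions of order at most $\kappa N$, with $\kappa\le 1/2$, the critical load is
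\[
\alpha_c(\kappa,r)=2\int_0^\kappa \arccosh\max\Big\{1,\frac{r}{2\sqrt{u(1-u)}}\Big\}\,du .
\]
Below it a single Hebbian $p$-spin term succeeds. Above it every choice of real couplings fails, with no assumption on symmetry, magnitude, precision or margin. So does every other wiring of the same size that is fixed before the patterns are drawn. The critical load lies strictly below the bound given by counting parameters, so extensive basins cost exponentially many couplings per stored pattern. The sphere-packing limit is reached precisely from the order $\frac12(1-\sqrt{1-r^2})N$ onwards. For Hebbian cost functions, the same threshold also governs the one-step recall of a typical corrupted pattern.
\end{abstract}

\section{Introduction}

The Hopfield model \cite{Hopfield} gives each of its $N$ neurons about $N$ couplings, and it retrieves a number $P$ of random patterns proportional to $N$ \cite{AGS}. Baldi and Venkatesh \cite{BV} and Gardner \cite{Gardner87} found that interactions among $p$ neurons raise both numbers to the order of $N^{p-1}$. The two numbers are tied together, since counting the dichotomies available to a threshold unit bounds $P$ by a multiple of its number of couplings, whatever the learning rule \cite{Cover,VB}.

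Interest in these dense networks was revived by Krotov and Hopfield \cite{KH}, and it led to models that store $P=e^{\alpha N}$ patterns, with binary \cite{Demircigil} or continuous \cite{Ramsauer,LM} neurons. A second limit appears in this regime. If patterns are to be recalled from inputs that have overlap $r$ with them, then sphere packing forces $\alpha\le I(r)$, where
\begin{equation}
I(r)=\tfrac{1+r}{2}\ln(1+r)+\tfrac{1-r}{2}\ln(1-r).
\end{equation}
Memories with exponentially many hidden units have long been known to approach this limit \cite{Chou,CG}.

Our starting point is the work of Albanese, Alessandrelli, Barra and Sollich \cite{AABS}, since extended to several layers in \cite{ABLL}. They study the cost function $-N\sum_\mu e^{N(m_\mu-1)}$, where the $m_\mu$ are the Mattis magnetizations. A signal-to-noise analysis of one parallel update gives them the capacity $[2/(1+e^{-4})]^{N}$, up to subexponential factors, together with an estimate of how it falls as the basins are enlarged. They explain the exponential capacity by viewing their cost function as the sum of the Hebbian $p$-spin models of all orders. This raises two questions. How much of that sum is needed for a given load and a given basin? And could better couplings than Hebb's do the same job with fewer interactions?

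We answer both questions at the level of exponents, for one-step recall from all unambiguous inputs. We first show that a single Hebbian term of order $p\le\kappa N$ works up to an explicit load $\alpha_c(\kappa,r)$ (Sec.~\ref{sec:hebb}). Our main result is the converse: beyond this load no real couplings work, on any fixed wiring of that size (Sec.~\ref{sec:converse}). We then find the same threshold under two criteria that tolerate some errors, at the price of restricting the couplings (Sec.~\ref{sec:errors}).

To our knowledge, parameter counting and sphere packing were the only limits known for arbitrary couplings. The new limit is strictly below the first for every $r<1$, and strictly below the second until the order reaches $\frac12(1-\sqrt{1-r^2})N$. The closest result in spirit is the law of robustness of Bubeck and Sellke \cite{BS}, according to which smooth interpolation of random data needs more parameters than data points. That law concerns Lipschitz constants and assumes bounded weights, whereas here only the signs of the fields are constrained.

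Several of our tools are borrowed. The Hebbian signal is estimated by the usual ratio method for Krawtchouk polynomials \cite{MRRW,KL}. The concentration of a field on a Hamming sphere is controlled by an uncertainty inequality that comes from the work of Polyanskiy, Kirshner and Samorodnitsky \cite{PS,KS}; we include a proof in the Appendix. The step that handles arbitrary couplings, Lemma~\ref{lem:linear}, replaces any learning rule by a linear one. It combines matrix scaling \cite{Sinkhorn} with the level-one inequality of Boolean analysis \cite{Talagrand,IMR}. The idea of rescaling in order to dispense with a margin goes back to Forster \cite{Forster}.

\section{Dense networks of extensive order: capacity and couplings}

We consider $N$ Ising neurons $\bm\sigma\in\{-1,+1\}^N$ and $P=\lceil e^{\alpha N}\rceil$ patterns $\bm\xi^\mu$ whose entries are independent uniform signs. The Mattis magnetizations are $m_\mu(\bm\sigma)=\frac1N\sum_i\xi_i^\mu\sigma_i$. For a set $A$ of neurons we write $\sigma_A=\prod_{j\in A}\sigma_j$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

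A \emph{wiring} assigns to each neuron $i$ a family $\mathcal W_i$ of sets of neurons. It is fixed before the patterns are drawn. The fields and the parallel update are
\begin{equation}\label{eq:field}
h_i(\bm\sigma)=\sum_{A\in\mathcal W_i}J_{i,A}\,\sigma_A,
\qquad \sigma_i\ \longmapsto\ \sign h_i(\bm\sigma).
\end{equation}
The real couplings $J_{i,A}$ may depend on the patterns in any way. They need not derive from a cost function, and self-interactions are allowed. When there is a cost function, $h_i$ is the coefficient of $-\sigma_i$ in it.

Let $s(u)=-u\ln u-(1-u)\ln(1-u)$. A cost function of order at most $\kappa N$, with $\kappa\le1/2$, fits in a wiring with
\[
|\mathcal W_i|\le\sum_{l\le\kappa N}\binom Nl\le e^{Ns(\kappa)}.
\]

Fix $0<r'<r<1$. We call $\bm\sigma$ a \emph{cue} for the pattern $\mu$ if
\begin{equation}\label{eq:cue}
m_\mu(\bm\sigma)\ge r
\qquad\text{and}\qquad
|m_\nu(\bm\sigma)|\le r'\quad\text{for all }\nu\ne\mu .
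\end{equation}
The network has \emph{perfect recall} if $\xi_i^\mu h_i(\bm\sigma)>0$ for every $i$, every $\mu$ and every cue $\bm\sigma$ for $\mu$. The second condition in \eqref{eq:cue} discards ambiguous inputs. A corrupted copy of $\bm\xi^\mu$, produced independently of the other patterns, violates it with probability at most $2Pe^{-NI(r')}$. We therefore take $\alpha<I(r')$, so that typical corrupted patterns are cues. Every load below the sphere-packing limit $I(r)$ is covered by taking $r'$ close to $r$.

For $0<u\le1/2$ and $0\le r\le1$, define
\begin{equation}\label{eq:alphac}
\omega(u,r)=\arccosh\max\Big\{1,\frac{r}{2\sqrt{u(1-u)}}\Big\},
\qquad
\alpha_c(\kappa,r)=2\int_0^\kappa\omega(u,r)\,du .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $0<\kappa\le1/2$, $0<r'<r<1$ and $0<\alpha<I(r')$.
\begin{enumerate}
\item[(i)] If $\alpha<\alpha_c(\kappa,r)$, there is an order $p\le\kappa N$ for which the Hebbian $p$-spin model has perfect recall w.h.p.
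\item[(ii)] If $\alpha>\alpha_c(\kappa,r)$, take any wiring with $|\mathcal W_i|\le e^{Ns(\kappa)}$ for at least one neuron $i$. Then w.h.p.\ no choice of real couplings has perfect recall.
\end{enumerate}
\end{theorem}

We collect the properties of \eqref{eq:alphac} that will be needed. The function $\omega$ is nonincreasing in $u$ and nondecreasing in $r$. It is positive exactly when
\begin{equation}
u<\kappa_*(r):=\tfrac12\big(1-\sqrt{1-r^2}\big).
\end{equation}
Since $2\omega(u,1)=\ln\frac{1-u}{u}=s'(u)$, the function $\alpha_c$ is continuous on $[0,\frac12]\times[0,1]$, and $\alpha_c(\kappa,1)=s(\kappa)$. For $\kappa>0$ it is strictly increasing in $r$. Writing $\omega$ as the integral of its derivative in $r$, and exchanging the integrals, gives
\[
2\int_0^{1/2}\omega(u,r)\,du
=\int_0^r d\rho\int_0^{\kappa_*(\rho)}\frac{2\,du}{\sqrt{\rho^2-4u(1-u)}}
=\int_0^r\artanh\rho\;d\rho=I(r).
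\]
Consequently
\begin{equation}\label{eq:gap}
I(r)-\alpha_c(\kappa,r)=2\int_\kappa^{1/2}\omega(u,r)\,du .
\end{equation}
This difference is nondecreasing in $r$, and it vanishes exactly when $\kappa\ge\kappa_*(r)$.

Both parts of the theorem use the fact that a field with few couplings cannot concentrate on a small Hamming sphere. Put $n=N-1$, and let $\langle\cdot\rangle$ be the uniform average over $y\in\{-1,+1\}^n$. For $x\in\{-1,+1\}^n$ and $M\in\{-n,-n+2,\dots,n\}$, let
\[
S(x,M)=\{y:\ x\cdot y=M\},\qquad \pi_M=2^{-n}|S(x,M)| .
\]
The standard binomial estimate reads $e^{-nI(|M|/n)}/N\le\pi_M\le e^{-nI(|M|/n)}$.

\begin{lemma}[cf.\ \cite{PS,KS}]\label{lem:sphere}
Let $0<\kappa\le1/2$, and let $f$ be a linear combination of at most $e^{ns(\kappa)}$ monomials $y_A$, of any orders. Then, with $\rho=|M|/n$,
\[
\langle 1_{S(x,M)}f^2\rangle\le e^{-n[I(\rho)-\alpha_c(\kappa,\rho)]}\,\langle f^2\rangle .
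\]
\end{lemma}

The proof is in the Appendix. If $f$ has at most $e^{Ns(\kappa)}$ monomials, the lemma applies with $\kappa+o(1)$ in place of $\kappa$. By uniform continuity we obtain
\begin{equation}\label{eq:sphere}
\langle 1_{S(x,M)}f^2\rangle\le\pi_M\,e^{N\alpha_c(\kappa,|M|/N)+o(N)}\,\langle f^2\rangle ,
\end{equation}
uniformly in $f$, $x$ and $M$. Summing over $M$ and using the monotonicity of \eqref{eq:gap}, we also obtain, for fixed $\rho\in(0,1)$,
\begin{equation}\label{eq:caps}
\langle 1_{\{|x\cdot y|>\rho N-1\}}f^2\rangle\le e^{-N[I(\rho)-\alpha_c(\kappa,\rho)]+o(N)}\,\langle f^2\rangle .
\end{equation}

\subsection{Patterns as attractors of a single Hebbian term}\label{sec:hebb}

We prove Theorem~\ref{thm:main}(i) by a signal-to-noise argument that is uniform over the cues. Choose $0<\kappa_0<\min\{\kappa,\kappa_*(r)\}$ with $\alpha<\alpha_c(\kappa_0,r)$. Set $k=\lfloor\kappa_0N\rfloor$ and $p=k+1$, so that $p\le\kappa N$ for large $N$. The Hebbian $p$-spin cost function is
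\begin{equation}\label{eq:pspin}
\mathcal H_N(\bm\sigma|\bm\xi)=-\binom nk^{-1/2}\sum_{\mu=1}^P\ \sum_{|A|=p}\xi^\mu_A\,\sigma_A .
\end{equation}
The function $\binom nl^{-1/2}\sum_{|A|=l}y_A$ on $\{-1,+1\}^n$ has mean square one. It depends only on $M=\sum_jy_j$, and we denote it by $b_l(M)$; this is a normalized Krawtchouk polynomial. The fields of \eqref{eq:pspin} are
\begin{equation}
h_i(\bm\sigma)=\sum_{\nu=1}^P\xi_i^\nu\,b_k(M_\nu),
\qquad M_\nu=\sum_{j\ne i}\xi_j^\nu\sigma_j .
\end{equation}

\paragraph{The signal.}
Multiplying $\sum_{|A|=l}y_A$ by $\sum_jy_j$ gives the recurrence
\begin{equation}
M\,b_l=c_{l+1}b_{l+1}+c_lb_{l-1},
\qquad c_l=\sqrt{l(N-l)},\qquad b_0=1,\quad b_{-1}=0 .
\end{equation}
Let $M\ge rN-1$. Since $\kappa_0<\kappa_*(r)$, for large $N$ we have $M>2c_l$ for all $1\le l\le k$. Put $\omega_l=\omega(l/N,M/N)$, so that $M=2c_l\cosh\omega_l$. The numbers
\[
c_le^{\omega_l}=\tfrac12\Big(M+\sqrt{M^2-4c_l^2}\Big)
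\]
decrease with $l$ and are at most $M$. In particular $b_1=M/c_1\ge e^{\omega_1}b_0$. If $b_l\ge e^{\omega_l}b_{l-1}>0$ and $l<k$, then
\[
c_{l+1}b_{l+1}\ge(M-c_le^{-\omega_l})\,b_l=c_le^{\omega_l}b_l\ge c_{l+1}e^{\omega_{l+1}}b_l .
\]
By induction, for all $M\ge rN-1$,
\begin{equation}\label{eq:signal}
b_k(M)\ \ge\ \Theta:=\exp\sum_{l=1}^k\omega\Big(\frac lN,r-\frac1N\Big)=e^{N\alpha_c(\kappa_0,r)/2+o(N)} .
\end{equation}
The last equality follows by comparing the monotone sum with the integral \eqref{eq:alphac}.

\paragraph{The noise.}
Fix $i$ and $\bm\sigma$, and consider
\[
Z=\sum_{\nu=1}^P\xi_i^\nu\,b_k(M_\nu)\,1_{\{|M_\nu|\le r'N+1\}} .
\]
Its terms are independent and centred, with variance at most one. The function $b_k$ has $\binom nk\le e^{Ns(\kappa_0)}$ monomials and is constant on spheres. So \eqref{eq:sphere} bounds the modulus of each term by $\Theta'=e^{N\alpha_c(\kappa_0,r')/2+o(N)}$. Both $\Theta^2/P$ and $\Theta/\Theta'$ are exponentially large. Bernstein's inequality then gives, for some $c>0$,
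\[
\Prob(|Z|\ge\Theta)\le2\exp\Big(-\frac{\Theta^2}{2P+2\Theta\Theta'/3}\Big)\le 2\exp(-e^{cN}).
\]
Thus w.h.p.\ $|Z|<\Theta$ for all $N2^N$ pairs $(i,\bm\sigma)$ at once.

If $\bm\sigma$ is a cue for $\mu$, then $M_\mu\ge rN-1>r'N+1$, while $|M_\nu|\le r'N+1$ for $\nu\ne\mu$. Hence $\xi_i^\mu h_i(\bm\sigma)=b_k(M_\mu)+\xi_i^\mu Z>0$. This proves Theorem~\ref{thm:main}(i). \qed

\begin{remark}
As $r\to1$, the load $\alpha_c(\kappa,r)$ tends to $s(\kappa)$. Now $s(0.41)\approx0.677$ exceeds $\ln[2/(1+e^{-4})]\approx0.675$. So a single term of order at most $0.41N$ has extensive basins at loads above the fixed-point capacity found in \cite{AABS} for the whole exponential series. Orders below $N/2$ reach every load $\alpha<\ln2$, for $r$ close enough to one.
\end{remark}

\subsection{The perfect recall regime with arbitrary couplings}\label{sec:converse}

We turn to Theorem~\ref{thm:main}(ii). A signal-to-noise analysis does not apply directly. The couplings need not be sums over patterns, and the field may be arbitrarily small on some cues. Our first lemma restores such an analysis: it extracts from any successful learning rule one field per pattern, with controlled crosstalk.

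\begin{lemma}\label{lem:linear}
Let $V$ be a vector space of real functions on a finite set. Let $T_1,\dots,T_P$ be subsets of that set, with nonempty union $T$. Call $\varepsilon\in\{-1,+1\}^P$ \emph{realizable} if some $f\in V$ satisfies $\varepsilon_\mu f>0$ on $T_\mu$ for every $\mu$. If a fraction $\phi>0$ of all sign vectors is realizable, then there are $g_1,\dots,g_P\in V$ such that, for every $\mu$ and every $y\in T_\mu$,
\begin{equation}\label{eq:linear}
g_\mu(y)>0
\qquad\text{and}\qquad
\sum_{\nu=1}^Pg_\nu(y)^2\le\Big(1+2\ln\frac{|T|}{\phi}\Big)\,g_\mu(y)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of realizable vectors, and choose a realization $f_\varepsilon$ of each. The matrix $|f_\varepsilon(y)|$, indexed by $\mathcal E\times T$, has strictly positive entries. By Sinkhorn's theorem \cite{Sinkhorn}, the rows and columns of such a matrix can be multiplied by positive numbers so as to obtain any prescribed positive row and column sums with equal totals. Choose $t_\varepsilon,w_y>0$ such that
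\[
q_y(\varepsilon):=t_\varepsilon\,|f_\varepsilon(y)|\,w_y
\qquad\text{satisfies}\qquad
\sum_{\varepsilon\in\mathcal E} q_y(\varepsilon)=1,\quad
\sum_{y\in T} q_y(\varepsilon)=\frac{|T|}{|\mathcal E|}.
\]
Each $q_y$ is then a probability distribution on sign vectors, and
\begin{equation}\label{eq:density}
q_y(\varepsilon)\le\frac{|T|}{\phi}\,2^{-P}.
\end{equation}

Define $g_\nu=\sum_{\varepsilon\in\mathcal E}t_\varepsilon\,\varepsilon_\nu f_\varepsilon\in V$, and fix $y\in T_\mu$. Since $f_\varepsilon(y)=\varepsilon_\mu|f_\varepsilon(y)|$, we have $g_\mu(y)=1/w_y>0$ and
\[
a_\nu:=\frac{g_\nu(y)}{g_\mu(y)}=\sum_{\varepsilon}q_y(\varepsilon)\,\varepsilon_\mu\varepsilon_\nu .
\]
Let $a^2=\sum_{\nu\ne\mu}a_\nu^2$. Under the uniform distribution, the products $\varepsilon_\mu\varepsilon_\nu$ with $\nu\ne\mu$ are independent uniform signs. Jensen's inequality and \eqref{eq:density} therefore give
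\[
e^{a^2}\le\sum_\varepsilon q_y(\varepsilon)\exp\Big(\sum_{\nu\ne\mu}a_\nu\varepsilon_\mu\varepsilon_\nu\Big)
\le\frac{|T|}{\phi}\prod_{\nu\ne\mu}\cosh a_\nu\le\frac{|T|}{\phi}\,e^{a^2/2}.
\]
Hence $a^2\le2\ln(|T|/\phi)$, which is \eqref{eq:linear}.
\end{proof}

Now assume the hypotheses of Theorem~\ref{thm:main}(ii). We may suppose that the neuron in question is the last one and that $\mathcal W_N$ is not empty. Split each pattern as $\bm\xi^\mu=(x^\mu,\varepsilon_\mu)$, with $x^\mu\in\{-1,+1\}^n$. Whatever the couplings, the function $y\mapsto h_N(y,+1)$ belongs to
\[
V=\mathrm{span}\{y_{A\setminus\{N\}}:\ A\in\mathcal W_N\},
\qquad D:=\dim V\le e^{Ns(\kappa)} .
\]
Let $M$ be the least integer that is at least $rN+1$ and has the parity of $n$. Put $\pi=\pi_M$ and
\begin{equation}\label{eq:sets}
S_\mu=S(x^\mu,M),\qquad
B_\mu=\{y:\ |x^\mu\cdot y|>r'N-1\},\qquad
T_\mu=S_\mu\setminus\bigcup_{\nu\ne\mu}B_\nu .
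\end{equation}
These sets do not depend on $\varepsilon$. For $y\in T_\mu$, the configuration $(y,+1)$ is a cue for $\mu$, whatever $\varepsilon$ is. So perfect recall implies that $\varepsilon$ is realizable in the sense of Lemma~\ref{lem:linear}.

We next show that no field in $V$ can be small on all the sets $T_\mu$. Give $V$ the inner product $\langle fg\rangle$. For a subset $U$ of the cube, let $Q(U)$ be the positive semidefinite operator on $V$ whose quadratic form is $\langle1_Uf^2\rangle$.

We use the matrix Chernoff inequalities \cite[Theorem 5.1.1]{Tropp} in the following form. If $Y$ is a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $\ell$, then
\begin{equation}\label{eq:chernoff}
\E\|Y\|\le2\|\E Y\|+\ell\ln D .
\end{equation}
If moreover $\E Y=a\,\mathrm{Id}$, then the spectrum of $Y$ lies in $[a/2,2a]$, except with probability at most $2De^{-a/(8\ell)}$.

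By symmetry and by \eqref{eq:sphere},
\begin{equation}\label{eq:Lambda}
\E\,Q(S_\mu)=\pi\,\mathrm{Id},\qquad \|Q(S_\mu)\|\le\pi\Lambda,
\qquad\text{where}\quad \Lambda=e^{N\alpha_c(\kappa,r)+o(N)}
\end{equation}
is deterministic. Since $\alpha>\alpha_c(\kappa,r)$, the ratio $P/\Lambda$ is exponentially large. Hence w.h.p.
\begin{equation}\label{eq:frame0}
\tfrac12P\pi\,\mathrm{Id}\ \preceq\ \sum_\mu Q(S_\mu)\ \preceq\ 2P\pi\,\mathrm{Id}.
\end{equation}

\begin{lemma}\label{lem:frame}
Under the hypotheses of Theorem~\ref{thm:main}(ii), w.h.p.\ every $f\in V$ satisfies
\[
\sum_\mu\langle1_{T_\mu}f^2\rangle\ge\tfrac14P\pi\,\langle f^2\rangle .
\]
\end{lemma}

\begin{proof}
Let $R=\sum_\mu Q(S_\mu\setminus T_\mu)$. By \eqref{eq:frame0} and Markov's inequality, it suffices to prove that $\E\|R\|=o(P\pi)$.

We have $I(r')>\alpha>\alpha_c(\kappa,r)\ge\alpha_c(\kappa,r')$. So \eqref{eq:caps} bounds $\|Q(B_\nu)\|$ by an exponentially small deterministic number. Also $\|\sum_\nu\E\,Q(B_\nu)\|\le Pe^{-NI(r')+o(N)}$ is exponentially small. By \eqref{eq:chernoff},
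\[
\delta:=\E\Big\|\sum_\nu Q(B_\nu)\Big\|\longrightarrow0 .
\]

For $\mathcal A\subseteq\{1,\dots,P\}$, put
\[
U_{\mathcal A}=\bigcup_{\nu\notin\mathcal A}B_\nu,
\qquad
R_{\mathcal A}=\sum_{\mu\in\mathcal A}Q(S_\mu\cap U_{\mathcal A}).
\]
A point of $S_\mu\setminus T_\mu$ lies in some $B_\nu$ with $\nu\ne\mu$, and one quarter of all sets $\mathcal A$ contain $\mu$ but not $\nu$. Therefore $R\preceq4\cdot2^{-P}\sum_{\mathcal A}R_{\mathcal A}$.

Fix $\mathcal A$ and condition on the $x^\nu$ with $\nu\notin\mathcal A$. The terms of $R_{\mathcal A}$ are then independent. They have norm at most $\pi\Lambda$ and mean $\pi Q(U_{\mathcal A})$. Since $\E\|Q(U_{\mathcal A})\|\le\delta$, inequality \eqref{eq:chernoff} gives
\[
\E\|R_{\mathcal A}\|\le2P\pi\delta+\pi\Lambda\ln D=o(P\pi),
\]
uniformly in $\mathcal A$. Averaging over $\mathcal A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
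Condition on values of $x^1,\dots,x^P$ for which the conclusion of Lemma~\ref{lem:frame} holds. In particular, the sets $T_\mu$ are not all empty. The vector $\varepsilon$ is still uniform. So the conditional probability that some couplings have perfect recall is at most the fraction $\phi$ of realizable sign vectors.

Suppose $\phi>0$. Take $g_1,\dots,g_P$ from Lemma~\ref{lem:linear}, and put $K=1+2\ln(2^n/\phi)$. Using in turn Lemma~\ref{lem:frame}, \eqref{eq:linear} and \eqref{eq:Lambda}, we find
\begin{equation}
\frac{P\pi}{4}\sum_\nu\langle g_\nu^2\rangle
\le\sum_\mu\Big\langle1_{T_\mu}\sum_\nu g_\nu^2\Big\rangle
\le K\sum_\mu\langle1_{S_\mu}g_\mu^2\rangle
\le K\pi\Lambda\sum_\mu\langle g_\mu^2\rangle .
\end{equation}
The $g_\mu$ are not all zero, so $K\ge P/(4\Lambda)$. Equivalently,
\[
\phi\le2^n\exp\Big(\frac12-\frac{P}{8\Lambda}\Big).
\]
This tends to zero because $P/\Lambda$ is exponentially large.
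\end{proof}

The theorem also determines the capacity when no input is discarded as ambiguous.

\begin{corollary}
Let $1/2<r<1$ and $0<\kappa\le1/2$. Require $\xi_i^\mu h_i(\bm\sigma)>0$ for all $i$, all $\mu$ and \emph{all} $\bm\sigma$ with $m_\mu(\bm\sigma)\ge r$. The critical load is then
\[
\min\big\{\alpha_c(\kappa,r),\ \tfrac12I(2r-1)\big\}.
\]
Below it, a Hebbian $p$-spin model with $p\le\kappa N$ meets the requirement w.h.p. Above it, w.h.p.\ no couplings do, on any given wiring with $|\mathcal W_i|\le e^{Ns(\kappa)}$ for some $i$.
\end{corollary}

\begin{proof}
Below this load, choose $0<\rho<2r-1$ with $2\alpha<I(\rho)$. By a union bound, w.h.p.\ all overlaps between distinct patterns are at most $\rho$ in modulus. Then $m_\mu(\bm\sigma)\ge r$ implies $|m_\nu(\bm\sigma)|\le\rho+1-r<r$ for $\nu\ne\mu$. Theorem~\ref{thm:main}(i) applies with $r'$ close to $r$.

If $2\alpha>I(2r-1)$, count the pairs of patterns at Hamming distance exactly $2\lfloor(1-r)N/2\rfloor$. This count is a sum of pairwise independent indicators with diverging mean, so w.h.p.\ such a pair exists. A configuration halfway between the two patterns would have to be mapped to both.

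In the remaining case $\alpha_c(\kappa,r)<\alpha\le\frac12I(2r-1)<I(r)$, and Theorem~\ref{thm:main}(ii) applies with $r'$ close to $r$.
\end{proof}

\begin{remark}
Given $\alpha<I(r')$, let $\kappa<\kappa_*(r)$ solve $\alpha_c(\kappa,r)=\alpha$. By Theorem~\ref{thm:main}, the least number of couplings per neuron that allows perfect recall has exponent $s(\kappa)$. Since $s(\kappa)=\alpha_c(\kappa,1)>\alpha$, this number is exponentially larger than $P$. Table~\ref{tab:values} gives some values. For instance, with $10\%$ of the spins flipped, approaching the sphere-packing limit of $e^{0.368N}$ patterns takes interactions of order $N/5$ and about $e^{0.500N}$ couplings per neuron.
\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$\kappa$ & counting bound $s(\kappa)$ & $\alpha_c(\kappa,0.8)$ & $\alpha_c(\kappa,0.6)$\\ \hline
$0.05$ & $0.199$ & $0.175$ & $0.142$\\
$0.10$ & $0.325$ & $0.273$ & $0.193$\\
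$0.20$ & $0.500$ & $0.368$ & $0.193$
\end{tabular}
\caption{Critical loads. The sphere-packing limits $I(0.8)\approx0.368$ and $I(0.6)\approx0.193$ are reached at $\kappa_*(0.8)=0.2$ and $\kappa_*(0.6)=0.1$.}
\label{tab:values}
\end{table}

\subsection{Recall with errors}\label{sec:errors}

Theorem~\ref{thm:main}(ii) uses the requirement that every cue be recalled. We now show that the threshold does not rise under two criteria that tolerate failures, each for a restricted class of couplings.

The first criterion is the one used in \cite{AABS}. Start from $\bm\xi^1$ with $\lfloor(1-r)N/2\rfloor$ spins flipped, the positions being independent of the patterns. Let
\[
m_1^{(1)}=\frac1N\sum_i\xi_i^1\sign h_i(\bm\sigma),\qquad \sign0=0,
\]
be the magnetization after one parallel update. For $\alpha<\alpha_c(\kappa,r)$, Theorem~\ref{thm:main}(i) with $r'$ close to $r$ gives $m_1^{(1)}=1$ w.h.p.\ in the model \eqref{eq:pspin}. The next statement covers all Hebbian cost functions, including \eqref{eq:pspin} and the truncations of the exponential series.

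\begin{proposition}\label{prop:hebb}
Let $0<r<1$, $0<\kappa\le1/2$ and $\mathcal H_N=-\sum_\mu F_N(m_\mu)$, where $F_N$ is a deterministic polynomial of degree at most $\kappa N$. If $\alpha>\alpha_c(\kappa,r)$, then $\E\,m_1^{(1)}\to0$. If $\alpha>I(r)$, the same holds for arbitrary deterministic functions $F_N$.
\end{proposition}

\begin{proof}
Fix $i$, and condition on $\bm\xi^1$ and on the input. With $M_\nu$ as in Sec.~\ref{sec:hebb}, we have $M_1=rN+O(1)$ and
\[
\xi_i^1h_i=G(M_1)+Z,\qquad Z=\sum_{\nu\ge2}\xi_i^1\xi_i^\nu\,G(M_\nu),
\]
where $G(M)=\frac12[F_N(\frac{M+1}N)-F_N(\frac{M-1}N)]$. The noise $Z$ is symmetric. So the expected sign of $\xi_i^1h_i$ vanishes if $G(M_1)=0$, and otherwise its modulus is at most $\Prob(|Z|\le|G(M_1)|)$. Assume $G(M_1)\ne0$. We claim that there is a value $M_0$ with
\begin{equation}\label{eq:shell}
P\pi_{M_0}\to\infty
\qquad\text{and}\qquad
P\pi_{M_0}\,\frac{G(M_0)^2}{G(M_1)^2}\to\infty .
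\end{equation}

If $\alpha>I(r)$, take $M_0=M_1$. Otherwise choose $\rho<r$ with $\alpha_c(\kappa,r)<I(\rho)<\alpha$, and normalize $G$ so that $\sum_M\pi_MG(M)^2=1$. The function $G(\sum_jy_j)$ has at most $e^{Ns(\kappa)}$ monomials. By \eqref{eq:caps}, the values $|M|>\rho N$ contribute $o(1)$ to the normalization. So some $|M_0|\le\rho N$ has $\pi_{M_0}G(M_0)^2\ge1/(2N)$. We have $\pi_{M_0}\ge e^{-NI(\rho)-o(N)}$, and \eqref{eq:sphere} gives $G(M_1)^2\le e^{N\alpha_c(\kappa,r)+o(N)}$. This proves \eqref{eq:shell}.

W.h.p.\ the number $L$ of indices $\nu\ge2$ with $M_\nu=M_0$ is at least $P\pi_{M_0}/2$. Condition on everything except the signs $\xi_i^\nu$ of these patterns. A sum of $L$ uniform signs takes values spaced by two, each with probability at most $L^{-1/2}$. So the conditional probability that $|Z|\le|G(M_1)|$ is at most
\[
\big(1+|G(M_1)/G(M_0)|\big)\,L^{-1/2},
\]
which tends to zero by \eqref{eq:shell}. All the estimates are uniform in $i$ and in the input.
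\end{proof}

\begin{remark}
The basin estimate of \cite{AABS} has the exponent $\ln\frac{[(1+r)+(1-r)e^{-2}]^2}{2(1+e^{-4})}$. At $r=0.8$ this equals $0.494$, which is above $I(0.8)\approx0.368$. By Proposition~\ref{prop:hebb} it is not attained there as $N\to\infty$. That estimate averages the signal over independent flips, and the average is dominated by inputs with atypically few errors; see \cite{ABLL} for a discussion of such annealed estimates.
\end{remark}

The second criterion admits every learning rule, but it asks for a stability margin in the sense of Gardner \cite{Gardner88}. We keep the notation \eqref{eq:sets}.

\begin{proposition}
Let $0<r<1$, $0<\kappa\le1/2$ and $\alpha>\alpha_c(\kappa,r)$. Let $\mathcal W_N$ consist of at most $e^{Ns(\kappa)}$ sets, none of which contains $N$. Let $\theta=\theta_N\in(0,1]$ satisfy $\ln\theta=o(N)$. Then w.h.p.\ no couplings with $\sum_AJ_{N,A}^2=1$ achieve $\xi_N^\mu h_N(y)\ge\theta$ on a fraction $1-\theta^2/32$ or more of the pairs $(\mu,y)$ with $y\in S_\mu$.
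\end{proposition}

\begin{proof}
Inequality \eqref{eq:frame0} used only $\alpha>\alpha_c(\kappa,r)$, so it holds w.h.p. Suppose that it holds and that such couplings exist. Then $f=h_N$ has $\langle f^2\rangle=1$, and its mean square over the pairs is at most $2$. Applying Cauchy--Schwarz on the exceptional pairs, the mean of $\varepsilon_\mu f(y)$ over all pairs is at least $\frac{31}{32}\theta-\frac14\theta\ge\frac12\theta$.

This mean equals $\langle fw\rangle$, where $w=(P\pi)^{-1}\sum_\mu\varepsilon_\mu w_\mu$ and $w_\mu$ is the orthogonal projection of $1_{S_\mu}$ onto $V$. Hence $\langle w^2\rangle\ge\theta^2/4$.

On the other hand, \eqref{eq:Lambda} gives $\langle w_\mu^2\rangle=\langle1_{S_\mu}w_\mu\rangle\le(\pi^2\Lambda\langle w_\mu^2\rangle)^{1/2}$, that is, $\langle w_\mu^2\rangle\le\pi^2\Lambda$. Averaging over $\varepsilon$ yields $\E\langle w^2\rangle\le\Lambda/P=o(\theta^2)$. Markov's inequality completes the proof.
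\end{proof}

\section{Conclusions}

For random patterns and one-step recall from all unambiguous cues, we have found the exact trade-off between the load, the radius of the basins and the number of couplings in a fixed wiring. Of the whole series of interactions contained in the exponential Hopfield model, one term of order below $N/2$ is enough to reach any load under the sphere-packing limit. No learning rule improves on the exponent of this Hebbian term. Extensive basins require exponentially more couplings than parameter counting suggests.

The bound counts multi-spin couplings. It does not constrain networks whose hidden units are themselves adapted to the patterns. Indeed, $P$ units that test the conditions $m_\mu\ge r$ give perfect recall with $O(NP)$ weights, so Theorem~\ref{thm:main} separates the two architectures by an exponential factor. Nor does it concern structured families of patterns, of which sparse networks can store exponentially many \cite{CF}.

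We leave three questions open. The first is whether the converse survives when the couplings are unrestricted and a small fraction of the cues may fail; Sec.~\ref{sec:errors} settles this only for Hebbian cost functions or with a margin. The second is whether it helps to choose a wiring of unrestricted order after seeing the patterns. The third is whether several updates can do better than one.

\section{Appendix: Concentration of a field on a Hamming sphere}

We prove Lemma~\ref{lem:sphere}. It expresses an extremal property of Hamming spheres studied by Kirshner and Samorodnitsky \cite{KS}. The entropy estimate in the proof is the nonlinear logarithmic Sobolev inequality of Polyanskiy and Samorodnitsky \cite{PS}.

If $\kappa\ge\kappa_*(\rho)$, there is nothing to prove, by \eqref{eq:gap}. If $\rho=1$, the sphere is a point and the claim is the Cauchy--Schwarz inequality. So assume $0<\rho<1$ and $\kappa<\kappa_*(\rho)$. After changing the signs of some coordinates, we may take $x=(1,\dots,1)$ and $M=\rho n$.

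Let $\mathcal W$ index the monomials of $f$, and put $g=1_{S(x,M)}f$; we may assume $g\ne0$. Let $\psi(A)=|\langle g\,y_A\rangle|$, so that $\|\psi\|_2^2=\langle g^2\rangle$. By Cauchy--Schwarz,
\[
\langle g^2\rangle^2=\langle fg\rangle^2\le\langle f^2\rangle\sum_{A\in\mathcal W}\psi(A)^2 .
\]
In view of \eqref{eq:gap}, it is therefore enough to show that
\begin{equation}\label{eq:goal}
\sum_{A\in\mathcal W}\psi(A)^2\le\exp\Big(-2n\int_\kappa^{\kappa_*(\rho)}\omega(u,\rho)\,du\Big)\,\|\psi\|_2^2 .
\end{equation}
As $g$ is supported on the sphere, $(\sum_jy_j)\,g=\rho n\,g$. Taking Fourier coefficients gives
\begin{equation}\label{eq:subsol}
\rho n\,\psi(A)\le\sum_{j=1}^n\psi(A\triangle\{j\}).
\end{equation}

For $0\le\beta<1$ put $t=2/(1-\beta)$. Let $A$ be a random set with law proportional to $\psi^t$, and let $\Sigma_\beta$ be its Shannon entropy. Let $u_j$ be the conditional probability that $j\in A$, given $A\setminus\{j\}$. We multiply \eqref{eq:subsol} by $\psi(A)^{t-1}$, sum over $A$, and pair each $A$ with $A\triangle\{j\}$. The result is
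\begin{equation}\label{eq:Phi}
\rho\le\frac1n\sum_j\E\,\Phi_\beta(u_j),
\qquad
\Phi_\beta(u)=u^{1/t}(1-u)^{1-1/t}+u^{1-1/t}(1-u)^{1/t}.
\end{equation}

Both $\Phi_\beta$ and $s$ are invariant under $u\mapsto1-u$. For $u\in(0,1/2)$ put $v=\frac12\ln\frac{1-u}{u}$. Then $\Phi_\beta(u)=\cosh(\beta v)/\cosh v$ and $ds/dv=-v/\cosh^2v$. It follows that
\[
\frac{d\Phi_\beta}{ds}=\frac{(1-\beta)\sinh((1+\beta)v)+(1+\beta)\sinh((1-\beta)v)}{2v}.
\]
This is positive and increasing in $v$, hence decreasing in $s$. So $\Phi_\beta$ is an increasing concave function of $s(u)$, running from $0$ to $1$.

Let $u(\beta)\in(0,1/2)$ solve $\Phi_\beta(u(\beta))=\rho$. By \eqref{eq:Phi} and Jensen's inequality, $\sum_j\E\,s(u_j)\ge n\,s(u(\beta))$. The left side is the sum of the entropies of the coordinates of $A$, each conditioned on all the others. By the chain rule it is at most $\Sigma_\beta$. Thus
\begin{equation}\label{eq:entropy}
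\Sigma_\beta\ge n\,s(u(\beta)).
\end{equation}

The function $u(\beta)$ is decreasing, with $u(0)=\kappa_*(\rho)$. Its defining equation is $\cosh(\beta v)=\rho\cosh v$, and $\cosh v=1/(2\sqrt{u(1-u)})$. So its inverse is
\[
\beta(u)=\frac{\omega(u,\rho)}{v}=\frac{2\,\omega(u,\rho)}{s'(u)} .
\]
Take $\beta_0=\beta(\kappa)<1$ and $t_0=2/(1-\beta_0)$. Direct differentiation gives $\frac{d}{d\beta}\ln\|\psi\|_t^2=-\Sigma_\beta$. By H\"older's inequality and \eqref{eq:entropy},
\[
\sum_{A\in\mathcal W}\psi(A)^2\le|\mathcal W|^{\beta_0}\|\psi\|_{t_0}^2
\le\exp\Big(-n\int_0^{\beta_0}\big[s(u(\beta))-s(\kappa)\big]\,d\beta\Big)\,\|\psi\|_2^2 .
\]
Finally, exchanging the order of integration,
\[
\int_0^{\beta_0}\big[s(u(\beta))-s(\kappa)\big]\,d\beta
=\int_\kappa^{\kappa_*(\rho)}\beta(u)\,s'(u)\,du
=2\int_\kappa^{\kappa_*(\rho)}\omega(u,\rho)\,du .
\]
This proves \eqref{eq:goal}, and with it Lemma~\ref{lem:sphere}. \qed

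\end{document}
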